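# When Fast Tracks have Primal-Dual Gradient Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite convex function and a minimizer at which zero is in the relative interior of the subdifferential. A strongly transversal primal-dual gradient (pdg) structure is known to produce a fast track to such a minimizer. We ask which fast tracks come from a pdg structure, transversal or not. It is sufficient that the $\mathcal V$-components of subgradients can be continued along the track to first order, with a uniform Hölder modulus. No modulus that fails to be Hölder is sufficient in general. For a semialgebraic function, a pdg structure exists along the track if and only if the subgradients lie on a relatively compact family of $C^1$ subgradient fields. Finally, for generic linear perturbations of a function definable in an o-minimal structure, a pdg structure with $\dim\mathcal V\,(\dim\mathcal U+1)$ equations exists. This number cannot be lowered in general when $\dim\mathcal V\ge2$.

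*Keywords:* Convex minimization, $\mathcal{VU}$-decomposition, fast tracks, primal-dual gradient structure, semialgebraic functions

*Mathematics Subject Classification:* Primary: 49J52, 90C25, Secondary: 14P10, 52A20

## 1. Introduction and motivation

Let $f:\mathbb R^n\to\mathbb R$ be convex, and let $\bar x$ be a minimizer of $f$ satisfying

$$0\in\operatorname{ri}\partial f(\bar x).\tag{1}$$

The $\mathcal{VU}$-theory of [10] splits $\mathbb R^n$ into the subspace $\mathcal V$ parallel to $\partial f(\bar x)$ and its orthogonal complement $\mathcal U$. Mifflin and Sagastizábal [13] introduced *fast tracks*, certain trajectories tangent to $\mathcal U$ on which $f$ is $C^2$, and proved that a fast track contains the proximal points of all points near $\bar x$. They obtained fast tracks from the *primal-dual gradient* (pdg) structures of [12]. In such a structure, the subdifferentials along the track are generated by the gradients of finitely many $C^2$ functions and by one fixed convex set of multipliers. Theorem 4.2 in [13] says that a strongly transversal pdg structure yields a fast track.

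Later work showed that fast tracks are common. Hare [8] proved that, for convex functions, they amount to partial smoothness in the sense of Lewis [11]. He also compared partial smoothness with pdg structure and with the decomposability of Shapiro [15], and separated these classes by examples. For semialgebraic problems, active manifolds exist at generic minimizers [2], [7], and near such manifolds the tangential components of subgradients generically satisfy Lipschitz-type estimates [4]. These genericity results do not provide a multiplier set.

Here we ask for a converse to [13, Theorem 4.2]: *which fast tracks are carried by a pdg structure?* The definition of a fast track says little about how the shape of $\partial f$ changes along it. A pdg structure requires all these shapes to be affine images of a single finite-dimensional convex set. We know of no earlier characterization of the tracks for which this is possible.

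Our answers assume (1), and use the reading of the fast track definition given in §2.1. They depend on how accurately the $\mathcal V$-component of a subgradient can be continued, linearly and with bounded slope, over a distance $r$ along the track.

- A uniform error $O(r\,\omega(r))$, for some modulus $\omega$, is necessary (Lemma 2.5). A given modulus is sufficient for all convex functions exactly when $\omega(r)=O(r^\theta)$ for some $\theta>0$ (Theorem 4.2).
- For semialgebraic $f$ the necessary condition is also sufficient (Theorem 5.2). Even then, the structure may need arbitrarily many functions in $\mathbb R^3$, and it may be impossible to choose them semialgebraic or $C^3$ (Corollary 4.3).
- For definable $f$ and a generic linear perturbation, $\dim\mathcal V\,(\dim\mathcal U+1)$ equations suffice (Theorem 5.4). For $\dim\mathcal V\ge2$ this many can be needed on an open set of perturbations (Proposition 5.5), whereas strong transversality allows only $\dim\mathcal V$.

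Section 2 restates the question in terms of subgradient fields. Section 3 gives two constructions of pdg structures, and Section 4 shows their limits. Semialgebraic and definable functions are treated in Section 5, and Section 6 lists what remains open.

Gradients are column vectors and $Jv$ is the Jacobian of $v$. Vector norms are Euclidean and matrix norms are operator norms. We write $D_\delta$ for the closed ball of radius $\delta$ about $0\in\mathcal U$.

## 2. Fast tracks, pdg structures and subgradient fields

### 2.1. Fast tracks

Put $k:=\dim\mathcal U$ and $d:=\dim\mathcal V$, and assume that both are positive. After a translation and a rotation, $\bar x=0$ and $x=(u,z)\in\mathbb R^k\times\mathbb R^d=\mathcal U\times\mathcal V$.

**Definition 2.1.** Let $f:\mathbb R^n\to\mathbb R$ be convex and satisfy (1). Let $v$ be a $C^2$ map from a neighborhood of $0\in\mathcal U$ to $\mathcal V$, and put $\chi(u):=(u,v(u))$. The image $M$ of $\chi$ is a *fast track* if

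(i) for each $(0,b)\in\operatorname{ri}\partial f(\bar x)$, the point $v(u)$ minimizes $z\mapsto f(u,z)-b^\top z$ for all small $u$; and

(ii) the $\mathcal U$-Lagrangian $L(u):=\min_zf(u,z)=f(\chi(u))$ is $C^2$ near $0$. □

This is [13, Definition 2.1] under (1), with the neighborhood in (i) allowed to depend on $b$. That reading is needed for [13, Theorem 4.2], as the function $u^2+z^2+\max\{(1+u)z,-z\}$ shows.

Our main object is the family of sets

$$K(u):=\{g_{\mathcal V}:g\in\partial f(\chi(u))\}\subset\mathbb R^d .$$

By the chain rule, $K(u)$ is the subdifferential of $f(u,\cdot)$ at $v(u)$. By (1), the only minimizer of $f(0,\cdot)$ is $0$, so $v(0)=0$. Thus (i) says that each interior point of $K(0)$ belongs to $K(u)$ for all small $u$.

**Lemma 2.2.** *Let $M$ be a fast track. There is $\rho>0$ such that for all small $u$:*

*(i) the sets $K(u)$ are compact, convex and uniformly bounded, and contain the ball of radius $\rho$ about $0$;*

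*(ii) $v(u)$ is the only minimizer of $f(u,\cdot)$; and*

*(iii) $\partial f(\chi(u))=\{(\nabla L(u)-Jv(u)^\top b,\ b):b\in K(u)\}$.*

**Proof.** The subdifferential of $f$ is locally bounded, with compact convex values. To obtain the ball, apply Definition 2.1(i) to the vertices of a small simplex centered at $0$. This proves (i), and (ii) follows. If $g\in\partial f(\chi(u))$, the smooth function $L-g^\top\chi$ is minimized at $u$. Hence $\nabla L(u)=g_{\mathcal U}+Jv(u)^\top g_{\mathcal V}$, which gives (iii). □

### 2.2. Structures that carry a track

The first part of the next definition restates [13, Definition 4.1].

**Definition 2.3.** A *pdg structure* for $f$ consists of $C^2$ *primal functions* $f_0,\dots,f_{m_1}$, $\varphi_1,\dots,\varphi_{m_2}$ on a ball about $\bar x$, and a closed convex set $\Delta\subset\mathbb R^{m_1+1}\times\mathbb R^{m_2}$. With $\mathcal P$ the common zero set of the $\varphi_\ell$ in the ball, it is required that:

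(a) $\bar x\in\mathcal P$, $f_i(\bar x)=f(\bar x)$ for all $i$, and $f=\max_if_i$ on $\mathcal P$.

(b) The first block of each element of $\Delta$ lies in the unit simplex, and $\Delta$ contains the first $m_1+1$ unit vectors. For each $\ell$, some element of $\Delta$ has as its second block a nonzero multiple of the $\ell$th unit vector.

(c) For $x\in\mathcal P$, the set $\partial f(x)$ consists of the vectors
$$\sum_{i=0}^{m_1}\alpha_i\nabla f_i(x)+\sum_{\ell=1}^{m_2}\alpha_{m_1+\ell}\nabla\varphi_\ell(x)$$
with $\alpha\in\Delta$ and $\alpha_i=0$ whenever $f_i(x)<f(x)$.

The structure *carries* $M$ if, near $\bar x$, $M$ is the solution set of

$$f_i-f_0=0\quad(1\le i\le m_1),\qquad\varphi_\ell=0\quad(1\le\ell\le m_2).\tag{2}$$

Its *size* is the number $m_1+m_2$ of these equations. It is *strongly transversal* if their gradients at $\bar x$ are linearly independent. □

System (2) is the one that defines the track in [13, Theorem 4.2]. A strongly transversal structure carrying $M$ has size $d$. The requirement of carrying $M$ is essential, since there is always a pdg structure with $\mathcal P=\{\bar x\}$: take $m_1=0$, $f_0\equiv f(\bar x)$, $\varphi=(z,\|u\|^2)$ and $\Delta=\{1\}\times K(0)\times\mathbb R$.

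### 2.3. Subgradient fields

A *field* on $D_\delta$ is a $C^1$ map $\beta$ with $\beta(u)\in K(u)$ for all $u\in D_\delta$. By Lemma 2.2(iii), fields correspond to $C^1$ selections of $\partial f$ along $M$. A family of fields *covers $K$* if for every $u\in D_\delta$ and $b\in K(u)$ some member satisfies $\beta(u)=b$. A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$.

**Definition 2.4.** A fast track is *$\omega$-regular* if there are $\delta,C>0$ with the following property. For each $u^0\in D_\delta$ and $b\in K(u^0)$ there is a $d\times k$ matrix $B$ with $\|B\|\le C$ and

$$\operatorname{dist}\big(b+B(u-u^0),K(u)\big)\le C\,\|u-u^0\|\,\omega(\|u-u^0\|)\qquad\text{for all }u\in D_\delta.\tag{3}$$

If $\omega(r)=r^\theta$ with $0<\theta\le1$, the track is *regular of order $\theta$*. □

Suppose that $K$ is covered by fields whose Jacobians are uniformly bounded and have a fixed multiple of $\omega$ as modulus of continuity. Taking $B=J\beta(u^0)$ shows that the track is $\omega$-regular. By the Arzelà–Ascoli theorem, this applies, for some $\omega$, to any covering family that is relatively compact in $C^1(D_\delta,\mathbb R^d)$.

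**Lemma 2.5.** *Suppose that a fast track $M$ is carried by a pdg structure of size $N$. Then:*

*(i) for some $\delta$, $K$ is covered by a family $\mathcal F$ of fields that is a bounded subset of an affine subspace of $C^1(D_\delta,\mathbb R^d)$ of dimension at most $N$;*

*(ii) $M$ is $\omega$-regular for some $\omega$, and is regular of order $1$ if the primal functions are $C^3$.*

**Proof.** On $M$ every $f_i$ equals $f$, so all $\alpha\in\Delta$ are allowed in (c). Therefore the maps

$$\beta_\alpha(u):=\sum_i\alpha_i\nabla_zf_i(\chi(u))+\sum_\ell\alpha_{m_1+\ell}\nabla_z\varphi_\ell(\chi(u)),\qquad\alpha\in\Delta,\tag{4}$$

are fields and cover $K$. They lie in an affine space of dimension at most $N$, because $\alpha_0+\dots+\alpha_{m_1}=1$. By Lemma 2.2(i) they are bounded in the supremum norm. All norms on their finite-dimensional span are equivalent, so they are bounded, and relatively compact, in $C^1$. If the primal functions are $C^3$, the same argument bounds them in $C^2$. □

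**Lemma 2.6.** *Let $M$ be a fast track, and let $\varphi=(\varphi_1,\dots,\varphi_N)$ be a $C^2$ map whose zero set near $\bar x$ is $M$. Let $A(u)$ be the matrix with columns $\nabla_z\varphi_\ell(\chi(u))$. If, on some $D_\delta$, the fields of the form $A(\cdot)\alpha$ cover $K$, then $M$ is carried by a pdg structure of size $N$.*

**Proof.** We may decrease $\delta$. Take $m_1=0$, $f_0(u,z):=L(u)$ and $\Delta:=\{1\}\times\Delta'$, where

$$\Delta':=\{\alpha\in\mathbb R^N:A(u)\alpha\in K(u)\text{ for all }u\in D_\delta\}.$$

Condition (a) is clear. The set $\Delta'$ is closed and convex, and it is a neighborhood of $0$ by Lemma 2.2(i). This gives (b). Differentiating $\varphi(\chi(u))=0$ gives

$$J\varphi(\chi(u))^\top\alpha=\big(-Jv(u)^\top A(u)\alpha,\ A(u)\alpha\big).$$

Since $A(u)\Delta'=K(u)$ by assumption, (c) follows from Lemma 2.2(iii). □

## 3. Constructing pdg structures

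We need to correct the affine maps in (3) so that they become fields, while staying in one finite-dimensional space. Let $\gamma_u$ be the gauge of $K(u)$. It is sublinear, $K(u)=\{\gamma_u\le1\}$, and $\gamma_u\le\|\cdot\|/\rho$. With $h:=u-u^0$, inequality (3) gives

$$\gamma_u(b+Bh)\le1+\frac C\rho\,\|h\|\,\omega(\|h\|).\tag{5}$$

Throughout, $c(x):=z-v(u)$, so that $M=\{c=0\}$ near $\bar x$.

### 3.1. Regularity of order one

**Theorem 3.1.** *A fast track that is regular of order $1$ is carried by a pdg structure of size $d(k+1)$. For a suitable $\Lambda>0$ the primal functions can be taken to be $f_0=L(u)$ and*

$$\frac{c_j(x)}{1+\Lambda\|u\|^2},\qquad\frac{u_i\,c_j(x)}{1+\Lambda\|u\|^2}\qquad(1\le i\le k,\ 1\le j\le d).\tag{6}$$

**Proof.** Put $\Lambda:=4C/\rho$ and $w(u):=1+\Lambda\|u\|^2$. Decrease $\delta$ so that $\delta\le\frac12$ and $2\Lambda\delta\le1$. The functions (6) have common zero set $M$. The corresponding maps $A(\cdot)\alpha$ are the quotients $q/w$ with $q:\mathbb R^k\to\mathbb R^d$ affine.

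Given $u^0\in D_\delta$ and $b\in K(u^0)$, take $B$ from (3) and set

$$w_0(u):=w(u)-\Lambda\|h\|^2=w(u^0)+2\Lambda h^\top u^0,\qquad q(u):=w_0(u)\,b+w(u^0)Bh .$$

Then $q$ is affine and $q(u^0)/w(u^0)=b$. On $D_\delta$ we have $|w_0(u)-w(u^0)|\le\|h\|\le1$, and hence $0\le w_0(u)\le3$. Write

$$q(u)=w_0(u)(b+Bh)+\big(w(u^0)-w_0(u)\big)Bh .$$

By (5),

$$\gamma_u(q(u))\le w_0(u)+\frac{3C}\rho\|h\|^2+\frac C\rho\|h\|^2=w(u).$$

So $q/w$ is a field, and Lemma 2.6 applies. □

**Remark 3.2.** By Lemma 2.5(ii), a structure with $C^3$ primal functions that carries a fast track can be replaced by (6), however large its size. Also, the functions (6) satisfy $\varphi(x)=A(u)^\top c(x)$, so

$$f(\chi(u))+f'(\chi(u);x-\chi(u))=L(u)+\max_{\alpha\in\Delta'}\alpha^\top\varphi(x).$$

Thus the first-order model of $f$ across the track is a sublinear function of a $C^2$ map. This is the composite form studied in [15], without a nondegeneracy condition on the inner map. □

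### 3.2. Regularity of order less than one

The preceding proof rests on the fact that the functions $\|u-u^0\|^2$ span a finite-dimensional space. For $0<\theta<1$ the functions $\|u-u^0\|^{1+\theta}$ do not, and the next lemma supplies a substitute. Assigning dyadic scales cyclically to orthogonal blocks is the device of Assouad's embedding theorem [1]. We also need differentiability in $t$, and obtain it with a correction $Z$ modeled on the paraproduct of [3].

**Lemma 3.3.** *Let $0<\theta<1$. There are a finite-dimensional space $E\subset C^1(\mathbb R)$ containing the affine functions, a constant $C_\theta$, and functions $e_s\in E$, $s\in\mathbb R$, such that*

$$|t-s|^{1+\theta}\le e_s(t)\le C_\theta|t-s|^{1+\theta}\qquad\text{whenever }|t-s|\le1 .$$

**Proof.** Put $\sigma:=\theta/2$, and let $p$ be a positive integer to be chosen. For $j\ge0$ let $W_j(t)\in(\mathbb R^2)^p$ have $(\cos2^jt,\sin2^jt)$ in block number $j\bmod p$, and zeros elsewhere. Define

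$$X_j:=2^{-j(1+\sigma)}W_j,\qquad Y_j:=2^{-j\sigma}W_j,$$

$$X:=\sum_jX_j,\qquad Y:=\sum_jY_j,\qquad Z:=\sum_{i\le j}Y_i^\top X_j .$$

The series for $Y$ converges uniformly. Those for $X$ and $Z$ converge absolutely in $C^1$, because $\|X_j'\|=2^{-j\sigma}$ and $|(Y_i^\top X_j)'|\le2\cdot2^{-(i+j)\sigma}$ for $i\le j$.

Let $E$ be spanned by $1$, $t$, $Z$ and the $2p$ components of $X$. Write $R_sF(t):=F(t)-F(s)-F'(s)(t-s)$, and put

$$\tilde e_s:=R_s\big(Z-Y(s)^\top X\big)\in E .$$

Then $\tilde e_s=\sum_{i,j}R_sF_{ij}$, where

$$F_{ij}(t):=\begin{cases}(Y_i(t)-Y_i(s))^\top X_j(t),&i\le j,\\ -Y_i(s)^\top X_j(t),&i>j.\end{cases}$$

Note that $F_{ij}=0$ unless $i\equiv j\pmod p$.

Let $r:=|t-s|\in(0,1]$ and $a_j:=2^{-j(1+\theta)}\min\{2^jr,(2^jr)^2\}$. Summing separately over $2^jr\le1$ and $2^jr>1$ gives

$$\sum_ja_j\le C'r^{1+\theta},$$

where $C'$ depends only on $\theta$. We use the bounds

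$$\|W_j(t)-W_j(s)\|\le\min\{2,2^jr\},\qquad\|R_sW_j(t)\|\le2\min\{2^jr,(2^jr)^2\}.$$

*Terms with $i=j$.* Here $R_sF_{jj}(t)=2^{-j(1+\theta)}(1-\cos2^jr)$, which lies in $[0,a_j]$. For the index with $1\le2^jr<2$, this term is at least $(r/2)^{1+\theta}(1-\cos1)\ge r^{1+\theta}/10$.

*Terms with $i>j$.* Directly, $|R_sF_{ij}(t)|\le2\cdot2^{-(i-j)\sigma}a_j$.

*Terms with $i<j$.* We have

$$R_sF_{ij}(t)=(Y_i(t)-Y_i(s))^\top(X_j(t)-X_j(s))+(R_sY_i(t))^\top X_j(s).$$

Therefore

$$|R_sF_{ij}(t)|\le4\cdot2^{-i\sigma-j(1+\sigma)}\,2^ir\min\{1,2^jr\}=4\cdot2^{-(j-i)(1-\sigma)}a_j .$$

Since $1-\sigma\ge\sigma$, each term with $i\ne j$ is at most $4\cdot2^{-|i-j|\sigma}a_j$ in absolute value. Only multiples of $p$ occur as $i-j$, so these terms contribute at most

$$\frac{8C'}{2^{p\sigma}-1}\,r^{1+\theta}$$

in total. Choose $p$ so that the fraction is at most $1/20$, and take $e_s:=20\,\tilde e_s$. □

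**Theorem 3.4.** *A fast track that is regular of order $\theta\in(0,1)$ is carried by a pdg structure whose size depends only on $k$, $d$ and $\theta$.*

**Proof.** Choose a basis of $E$ containing the constant $1$. For each basis function $\psi$, with primitive $\Psi$, take the functions

$$\Psi\big(u_i+c_j(x)\big)-\Psi(u_i)\qquad(1\le i\le k,\ 1\le j\le d).$$

They are $C^2$, vanish on $M$, and include the $c_j$. So their common zero set is $M$. On $M$, the $z$-gradient of the displayed function is $\psi(u_i)$ times the $j$th unit vector. Hence the maps $A(\cdot)\alpha$ are exactly those whose components have the form $\sum_i\psi_i(u_i)$ with $\psi_i\in E$.

Given $u^0$, $b$ and $B$ as in (3), put

$$e(u):=\frac{2C}\rho\sum_{i=1}^ke_{u^0_i}(u_i),\qquad\beta(u):=b+Bh-e(u)\,b .$$

Then $\beta$ has the required form and $\beta(u^0)=b$. Decrease $\delta$, independently of $u^0$ and $b$, so that on $D_\delta$ we have $\|h\|\le1$, $e(u)\le1$ and $C\|h\|/\rho\le\frac12$.

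Since $\sum_i|h_i|^{1+\theta}\ge\|h\|^{1+\theta}$, inequality (5) gives $\gamma_u(b+Bh)\le1+e(u)/2$. Writing $\beta=(1-e)(b+Bh)+e\,Bh$, we obtain

$$\gamma_u(\beta(u))\le(1-e)\Big(1+\frac e2\Big)+\frac e2\le1 .$$

So $\beta$ is a field, and Lemma 2.6 gives a structure of size $kd\dim E$. □

## 4. A class of tracks needing many primal functions

In this section $k=1$ and $d=2$. The sets $K(u)$ will have a slightly rounded corner that moves with unbounded speed as $u\downarrow0$.

Fix $\delta_1\in(0,\frac14]$ and a continuous nondecreasing function $\eta:(0,\delta_1]\to[0,1]$. For $|t|\le1$ put

$$G(u,t):=u^2\sqrt{(t-\sqrt u)^2+\eta(u)^2}\quad(0<u\le\delta_1),\qquad G(u,t):=0\quad(-\delta_1\le u\le0).$$

Then $G$ is continuous, convex in $t$, and satisfies $0\le G\le2u^2$. Define

$$K_\eta(u):=\{(t,y):|t|\le1,\ -1\le y\le1+2u^2-G(u,t)\},$$

$$f_\eta(u,z):=\max\{2su-s^2+b^\top z:\ |s|\le\delta_1,\ b\in K_\eta(s)\}.$$

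The function $f_\eta$ is a maximum of affine functions over a compact set, so it is finite and convex on $\mathbb R^3$. At $(u,0)$ with $|u|<\delta_1$, the maximum is attained exactly when $s=u$. Hence

$$f_\eta(u,0)=u^2,\qquad\partial f_\eta(u,0)=\{2u\}\times K_\eta(u).$$

Since $K_\eta(u)\supset K_\eta(0)=[-1,1]^2$, the $u$-axis is a fast track, with $K=K_\eta$. Here the neighborhood in Definition 2.1(i) does not depend on $b$.

**Proposition 4.1.** *The fast track of $f_\eta$ has the following properties.*

*(i) Let $\omega$ be a modulus. If $\eta$ is $C^2$, with $\eta\ge\omega^{-1}$, $\eta'(u)=O(1)$ and $\eta''(u)=O(1/u)$, then the track is $\omega$-regular.*

*(ii) If the track is carried by a pdg structure of size $N$, then $\eta(u)\ge\kappa u^{2N+1}$ for some $\kappa>0$ and all small $u>0$.*

**Proof.** [(i)] The maps

$$u\mapsto\big(t,\ -1+\tau(2+2u^2-G(u,t))\big),\qquad|t|\le1,\ 0\le\tau\le1,$$

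cover $K$. So it suffices to show that $\partial_uG$ is bounded and has modulus of continuity $O(\omega)$ in $u$, uniformly in $t$.

For $u>0$ write $G=u^2\|\xi\|$, where $\xi:=(t-\sqrt u,\eta(u))$. We have $\|\xi'\|=O(u^{-1/2})$, $\|\xi''\|=O(u^{-3/2})$ and $\|\xi\|\ge\eta$. The second derivative of $\|\xi\|$ is at most $\|\xi''\|+\|\xi'\|^2/\|\xi\|$ in absolute value. By concavity of $\omega$, the ratio $u/\omega^{-1}(u)$ is nonincreasing. It follows that

$$\partial_uG=O(u),\qquad\partial_u^2G=O\big(1+u/\eta(u)\big)=O\big(u/\omega^{-1}(u)\big).$$

In particular, $G(\cdot,t)$ is $C^1$ across $u=0$.

Now compare $\partial_uG$ at $u$ and at $u+r$, where $r>0$. If $u\le\omega(r)$, the first bound shows that the difference is $O(\omega(r)+r)=O(\omega(r))$. If $u>\omega(r)$, the second bound gives $\partial_u^2G=O(\omega(r)/r)$ on $[u,u+r]$, with the same conclusion.

[(ii)] Take $\mathcal F$ from Lemma 2.5, and let $C_1$ be a common Lipschitz constant of its members. Let $\varepsilon>0$ be small. For each $s\in[\varepsilon,2\varepsilon]$ choose $\beta_s=(t_s,y_s)\in\mathcal F$ such that $\beta_s(s)$ is the upper boundary point of $K(s)$ with $t=\sqrt s$. Put $P_s(u):=1+2u^2-y_s(u)$.

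For $u\in[\varepsilon,2\varepsilon]$, the inclusion $\beta_s(u)\in K(u)$ gives

$$P_s(u)\ge u^2\,|t_s(u)-\sqrt u|\ge\varepsilon^2\big((8\varepsilon)^{-1/2}-C_1\big)|u-s| .$$

So for small $\varepsilon$,

$$P_s(u)\ge\varepsilon^2|u-s|,\qquad P_s(s)=s^2\eta(s)\le4\varepsilon^2\eta(2\varepsilon).\tag{7}$$

Let $s\ne s'$ satisfy $|s-s'|\ge8\eta(2\varepsilon)$. By (7),

$$(P_s-P_{s'})(s')-(P_s-P_{s'})(s)\ge\varepsilon^2|s-s'| .$$

By the mean value theorem, $\|\beta_s-\beta_{s'}\|_{C^1}\ge\varepsilon^2$.

A bounded set of affine dimension at most $N$ contains only $O(\varepsilon^{-2N})$ points at mutual distance at least $\varepsilon^2$. Hence $\eta(2\varepsilon)>0$ and $\varepsilon/\eta(2\varepsilon)=O(\varepsilon^{-2N})$, which proves (ii). □

We can now identify the moduli that guarantee a pdg structure.

**Theorem 4.2.** *For a modulus $\omega$, statements (i) and (ii) are equivalent:*

*(i) every $\omega$-regular fast track of a finite convex function satisfying (1) is carried by a pdg structure;*

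*(ii) $\omega(r)=O(r^\theta)$ as $r\downarrow0$, for some $\theta>0$.*

**Proof.** Theorem 3.4 shows that (ii) implies (i).

For the converse, take a smooth function $\zeta\ge0$ with support in $(1,2)$ and integral $1$. For small $u>0$ put

$$\eta(u):=\int\omega^{-1}(\tau u)\zeta(\tau)\,d\tau=\frac1u\int\omega^{-1}(s)\zeta(s/u)\,ds .$$

This function is increasing, and $\omega^{-1}(u)\le\eta(u)\le\omega^{-1}(2u)=O(u)$. Differentiating the second expression gives $\eta'=O(1)$ and $\eta''=O(1/u)$. By Proposition 4.1(i), the track of $f_\eta$ is $\omega$-regular.

If (i) holds, Proposition 4.1(ii) gives $\omega^{-1}(2u)\ge\kappa u^{2N+1}$ for some $N$. Taking $2u=\omega(r)$ yields (ii) with $\theta=1/(2N+1)$. □

**Corollary 4.3.** *Among semialgebraic convex functions on $\mathbb R^3$ satisfying (1):*

*(i) there is one whose fast track is carried by no pdg structure, although the sets $K(u)$ are polygons depending on $u$ in a Lipschitz manner;*

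*(ii) for each integer $q\ge3$ there is one whose fast track is carried by a pdg structure, but by none of size less than $(q-1)/2$, and by none in which each primal function is $C^3$ or semialgebraic.*

**Proof.** For (i), take $\eta=0$. Then $G$ is Lipschitz in $u$ and piecewise affine in $t$, and Proposition 4.1(ii) excludes a pdg structure.

For (ii), take $\eta(u)=u^q$. By Proposition 4.1(i) the track is regular of order $1/q$, so Theorem 3.4 gives a structure. Proposition 4.1(ii) gives the bound on its size.

Suppose that each primal function of some structure is $C^3$ or semialgebraic. By (4), the components of the fields in $\mathcal F$ are combinations, with bounded coefficients, of finitely many $C^1$ functions $\psi$, each of which is $C^2$ or semialgebraic. In both cases $\psi''(u)=o(1/u)$ as $u\downarrow0$. In the semialgebraic case this follows from the Puiseux expansion of $\psi'$. Hence $P_s''=o(1/\varepsilon)$ on $[\varepsilon,2\varepsilon]$, uniformly in $s$.

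On the other hand, (7) with $s=3\varepsilon/2$ and $r=8\eta(2\varepsilon)$ gives

$$P_s(s+r)-2P_s(s)+P_s(s-r)\ge\varepsilon^2r .$$

So $P_s''\ge\varepsilon^2/r=2^{-q-3}\varepsilon^{2-q}$ somewhere in $[\varepsilon,2\varepsilon]$. Since $q\ge3$, this is a contradiction. □

## 5. Tame functions and pdg structure

We use standard facts about semialgebraic sets and about sets definable in an o-minimal structure on the real field; see [5], [6].

### 5.1. Semialgebraic functions

A single matrix $B$ must serve at all scales in (3), so the usual Łojasiewicz inequality does not directly replace $\omega$ by a power. We use Helly's theorem to reduce to finitely many scales, together with the following version of the inequality.

**Lemma 5.1.** *Let $\omega$ be a modulus and let $\Theta\subset([0,1]\times(0,1])^p$ be semialgebraic. Suppose that each point $(r_i,s_i)_{i\le p}$ of $\Theta$ satisfies $s_i\le\omega(r_i)$ for some $i$. Then there are $C,\theta>0$ such that each point of $\Theta$ satisfies $s_i\le Cr_i^\theta$ for some $i$.*

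**Proof.** We use induction on $p$. For $p=0$ the hypothesis says that $\Theta$ is empty. Let $p\ge1$. After splitting $\Theta$ into $p$ pieces and renumbering, we may assume that $s_p=\min_is_i$ on $\Theta$.

Let $\Theta_0$ consist of those $(r_i,s_i)_{i<p}$ that can be completed, by a pair $(0,s_p)$ with $s_p>0$, to a point of the closure of $\Theta$. At such a point all $s_i$ are positive. By continuity $s_i\le\omega(r_i)$ for some $i$, and this $i$ is not $p$. So the induction hypothesis applies to $\Theta_0$ and gives constants $C_0,\theta_0$.

Let $\Theta'$ be the part of $\Theta$ where $s_i\ge2C_0r_i^{\theta_0}$ for all $i<p$. Only $\Theta'$ remains to be treated. For $s\in(0,1]$, let $\phi(s)$ be the infimum of $r_p$ over the points of $\Theta'$ with $s_p\ge s$, and let $\phi(s):=1$ if there are none.

If $\phi(s)=0$, compactness gives a point of $\Theta_0$ with $s_i>C_0r_i^{\theta_0}$ for all $i<p$, which is impossible. Thus $\phi$ is positive, nondecreasing and semialgebraic. Hence $\phi(s)\ge\kappa s^q$ on $(0,1]$ for some $\kappa,q>0$. On $\Theta'$ we get $s_p\le(r_p/\kappa)^{1/q}$. □

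Our main result for semialgebraic functions says that a compact covering family of fields can always be replaced by a finite-dimensional one.

**Theorem 5.2.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and semialgebraic, let (1) hold, and let $M$ be a fast track. Statements (i) to (iv) are equivalent:*

*(i) $M$ is carried by a pdg structure;*

*(ii) for some $\delta$, $K$ is covered by a family of fields that is relatively compact in $C^1(D_\delta,\mathbb R^d)$;*

*(iii) $M$ is $\omega$-regular for some modulus $\omega$;*

*(iv) $M$ is regular of order $\theta$ for some $\theta\in(0,1)$.*

**Proof.** The implications (i)⇒(ii)⇒(iii) were shown in §2.3, and (iv)⇒(i) is Theorem 3.4.

Assume (iii), with constants $C$ and a small $\delta\le\frac12$. By Lemma 2.2(ii), $v$ is semialgebraic on $D_\delta$, and hence so is $K$. For distinct $u^0,u\in D_\delta$, $b\in K(u^0)$ and $s>0$, put

$$S(u^0,b,u,s):=\big\{B:\ \|B\|\le C,\ \operatorname{dist}\big(b+B(u-u^0),K(u)\big)\le s\|u-u^0\|\big\}.$$

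This is a compact subset of $\mathbb R^{dk}$, and it is convex because $K(u)$ is convex.

Let $p:=dk+1$. Let $\Theta$ be the set of $(r_i,s_i)_{i\le p}\in(0,1]^{2p}$ for which there exist $u^0,u^1,\dots,u^p\in D_\delta$ and $b\in K(u^0)$ with

$$\|u^i-u^0\|=r_i\quad(1\le i\le p),\qquad\bigcap_{i=1}^pS(u^0,b,u^i,s_i)=\emptyset .$$

The set $\Theta$ is semialgebraic. By (3), each of its points satisfies $s_i\le C\omega(r_i)$ for some $i$. Lemma 5.1 gives $C_1$ and $\theta$ such that each of its points satisfies $s_i\le C_1r_i^\theta$ for some $i$. We may assume $\theta<1$.

Choose $\delta'\le\delta$ with $2C_1(2\delta')^\theta\le1$, and fix $u^0\in D_{\delta'}$ and $b\in K(u^0)$. Any $p$ of the sets

$$S\big(u^0,b,u,2C_1\|u-u^0\|^\theta\big),\qquad u\in D_{\delta'}\setminus\{u^0\},$$

have a common point, since the corresponding tuple is not in $\Theta$. By Helly's theorem, all of them have a common point $B$. This proves (iv). □

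### 5.2. Generic minimizers of definable functions

By Corollary 4.3, the conditions of Theorem 5.2 can fail. We now show that such failure is exceptional. We use the Yomdin–Gromov parametrization theorem, in the form proved by Pila and Wilkie [14, Theorem 2.3]: *for each $r$, a bounded definable set of dimension $e$ is a finite union of images of definable $C^r$ maps on $(0,1)^e$ whose derivatives up to order $r$ are bounded.*

**Lemma 5.3.** *Let $\Gamma\subset\mathbb R^k\times\mathbb R^n$ be compact and definable. For each $\xi^0\in\mathbb R^k$ outside a definable set of dimension less than $k$, there are a ball $W$ about $\xi^0$ and a constant $C$ with the following property. Each $(\xi,g)\in\Gamma$ with $\xi\in W$ lies on the graph of a $C^2$ map $W\to\mathbb R^n$ whose graph is contained in $\Gamma$ and whose first two derivatives are bounded by $C$.*

**Proof.** Parametrize $\Gamma$ with $r=3$. Each parametrizing map $(\pi,\lambda)$ extends continuously to the closed cube, together with its derivatives up to order two. The extension is definable, takes values in $\Gamma$, and is $C^2$ on each open face, including the interior. By the definable Sard theorem, the critical values of the restrictions of the maps $\pi$ to the open faces form a definable set of dimension less than $k$. Let $\xi^0$ lie outside this set.

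Suppose that $\pi(t^0)=\xi^0$. Among the coordinates that are free on the open face containing $t^0$, there are $k$ for which the partial Jacobian of $\pi$ at $t^0$ is invertible. Call them $t'$, and call the remaining coordinates $t''$.

For $t''$ near $(t^0)''$ in its closed cube, the maps $\pi(\cdot,t'')$ are defined on a common ball about $(t^0)'$, and depend continuously on $t''$ in the $C^2$ norm. By the inverse function theorem, after shrinking the neighborhoods they are diffeomorphisms onto sets containing a common ball $W$ about $\xi^0$. Their inverses are uniformly bounded in $C^2$. The maps

$$\xi\mapsto\lambda\big(\pi(\cdot,t'')^{-1}(\xi),\,t''\big)$$

then serve for all points $(\pi(t),\lambda(t))$ with $t$ near $t^0$ and $\pi(t)\in W$.

Finitely many of these neighborhoods cover the compact fibers $\pi^{-1}(\xi^0)$. They also cover the sets $\pi^{-1}(W)$ once $W$ is small enough. □

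Call two subsets of $\mathbb R^n$ *affinely equivalent* if an invertible affine map takes one onto the other.

**Theorem 5.4.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and definable in an o-minimal structure, and put $f_y(x):=f(x)-y^\top x$. There is a definable set $\Sigma$ of dimension less than $n$ such that, for $y\notin\Sigma$, every minimizer $\bar x$ of $f_y$ satisfies $0\in\operatorname{ri}\partial f_y(\bar x)$. Moreover, either $f$ is $C^2$ near $\bar x$, or $0\in\operatorname{int}\partial f_y(\bar x)$, or else:*

*(i) $f_y$ has a fast track to $\bar x$ that is regular of order $1$;*

*(ii) the track is carried by a pdg structure of size $\dim\mathcal V\,(\dim\mathcal U+1)$; and*

*(iii) the track is carried by a strongly transversal structure if and only if the subdifferentials at its points near $\bar x$ are all affinely equivalent.*

In the first two cases a strongly transversal structure is immediate. Take $f_0=f_y$ and no equations in the first case. In the second, take $f_0\equiv f_y(\bar x)$, $\varphi(x)=x-\bar x$ and $\Delta=\{1\}\times\partial f_y(\bar x)$.

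**Proof.** Partition $\mathbb R^n$ into finitely many definable $C^2$ cells on each of which $f$ is $C^2$. Let $M$ be a cell of dimension $k$. We first define an exceptional subset $M'\subset M$, which is empty if $k=0$.

Call $x^*\in M$ *good* if there are $\delta,C>0$ such that, for all $x\in M$ within distance $\delta$ of $x^*$ and all $g\in\partial f(x)$, some matrix $H$ with $\|H\|\le C$ satisfies

$$\operatorname{dist}\big(g+H(x'-x),\partial f(x')\big)\le C\|x'-x\|^2\qquad(x'\in M,\ \|x'-x^*\|\le\delta).\tag{8}$$

The good points form a definable set. A coordinate projection maps $M$ diffeomorphically onto an open subset of $\mathbb R^k$. Over each closed ball in this open set, the graph of $\partial f|_M$ is compact. Lemma 5.3 and Taylor's formula show that the good points are dense in $M$. Hence the other points form a set of dimension less than $k$.

Next, let $M^\circ$ be the definable open subset of $M$ on which the affine equivalence class of $\partial f(x)$, $x\in M$, is locally constant. It has finitely many components. On each of them, definable choice gives a fixed set $Q$ and invertible affine maps $T_x$, definable in $x$, with $\partial f(x)=T_xQ$. Let $M'$ consist of the points of $M$ that are not good, and the points of $M^\circ$ near which $x\mapsto T_x$ is not $C^2$. Then $\dim M'<k$.

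For $x\in M$, the tangential component of every subgradient is the gradient of $f|_M$. So $\partial f(x)$ lies in an affine space $\mathcal A_x$ of dimension $n-k$, parallel to the normal space of $M$. Consider the pairs $(x,g)$ with $x\in M$ and $g\in\partial f(x)$ such that either $x\in M'$, or $g$ is a boundary point of $\partial f(x)$ relative to $\mathcal A_x$. By the fiber dimension formula, these pairs form a definable set of dimension less than $n$. Let $\Sigma$ be the union, over all cells, of the projections of these sets onto the $g$-coordinate.

Now let $y\notin\Sigma$, let $\bar x$ minimize $f_y$, and let $M$ be the cell containing $\bar x$. Then $\bar x\notin M'$, and $y$ is interior to $\partial f(\bar x)$ relative to $\mathcal A_{\bar x}$. Thus $0\in\operatorname{ri}\partial f_y(\bar x)$, and $\mathcal U$ is the tangent space of $M$ at $\bar x$. The cases $k=n$ and $k=0$ are the first two alternatives. Otherwise, in the coordinates of §2.1, $M$ is locally the graph of a $C^2$ map $v$. Define $\chi$ and $K$ from $v$ and $f_y$.

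[(i), (ii)] Since $\chi$ is $C^2$, taking $\mathcal V$-components in (8) gives (3) with $\omega(r)=r$. An interior point $b$ of $K(0)$ is interior to a simplex with vertices in $K(0)$. By (3) these vertices are within $O(\|u\|)$ of $K(u)$, so $b\in K(u)$ for small $u$. This is Definition 2.1(i). Taking $b=0$ shows that $L=f_y\circ\chi$, which is $C^2$. This proves (i), and Theorem 3.1 gives (ii).

[(iii)] A strongly transversal structure carrying $M$ has size $d$, so $\dim\Delta\le d$. Each $\partial f_y(\chi(u))$ is a $d$-dimensional affine image of $\Delta$. The affine maps are therefore injective on the affine hull of $\Delta$, and the subdifferentials are affinely equivalent.

Conversely, suppose that they are affinely equivalent. Then $\bar x\in M^\circ\setminus M'$. The maps $T_{\chi(u)}T_{\bar x}^{-1}$ give

$$K(u)=a(u)+A(u)K(0),$$

with $a$ and $A$ of class $C^2$ and $A(0)=I$. Take

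$$f_0:=L(u)+a(u)^\top c(x),\qquad\varphi:=A(u)^\top c(x),\qquad\Delta:=\{1\}\times K(0).$$

By Lemma 2.2, this is a pdg structure carrying $M$. It is strongly transversal because the Jacobian of $\varphi$ with respect to $z$ at $\bar x$ is $I$. □

Our last result shows that the size in (ii) is best possible. Related dimension counts appear in the study of convex bodies with prescribed sections [9].

**Proposition 5.5.** *Let $k\ge1$ and $d\ge2$. There is a maximum $f$ of finitely many strongly convex quadratics on $\mathbb R^{k+d}$ such that, for every small $y$, the function $f_y$ has a fast track with $\dim\mathcal U=k$ and $\dim\mathcal V=d$, and every pdg structure carrying it has size at least $d(k+1)$.*

**Proof.** Put $N:=d(k+1)$. Choose distinct unit vectors $b_0,\dots,b_N\in\mathbb R^d$, the first $d+1$ of which are the vertices of a regular simplex centered at $0$. Let $B_0=\dots=B_d=0$, and let $B_{d+1},\dots,B_N$ be the standard basis of the $d\times k$ matrices. The pairs $(b_j,B_j)$ are affinely independent. Define

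$$f(u,z):=\|u\|^2+\|z\|^2+\max_jz^\top(b_j+B_ju).$$

Each piece is strongly convex, since $\|B_j\|\le1$.

For small $y$, the minimizer of $f_y$ is $(\bar u,0)$, where $\bar u=y_{\mathcal U}/2$. The subspace $z=0$ is a fast track. Keeping the original coordinate $u$, we have

$$K(u)=\operatorname{conv}\{\lambda_0(u),\dots,\lambda_N(u)\},\qquad\lambda_j(u):=b_j+B_ju-y_{\mathcal V}.$$

Let $\beta$ be a field with $\beta(\bar u)=\lambda_j(\bar u)$. Consider the vectors $z$ such that $z^\top\lambda_j(\bar u)>z^\top\lambda_i(\bar u)$ for all $i\ne j$. They form an open set, which contains $b_j$ when $y$ is small. For each such $z$, the function $z^\top(\beta-\lambda_j)$ has a local maximum at $\bar u$. Hence $J\beta(\bar u)=B_j$.

So the linear map $\beta\mapsto(\beta(\bar u),J\beta(\bar u))$ takes any covering family onto a set containing the $N+1$ affinely independent points $(\lambda_j(\bar u),B_j)$. The bound follows from Lemma 2.5(i). □

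## 6. Concluding remarks

The two hypotheses that produce a fast track in [13, Theorem 4.2] differ greatly in strength. For definable convex functions, a pdg structure along the track is present at generic minimizers. Strong transversality forces the affine shape of the subdifferential to stay constant along the track, and for an open set of perturbations it can fail for every choice of primal functions.

Two questions remain. First, for arbitrary convex functions we have a necessary condition and a sufficient one. Theorem 4.2 shows that no condition on the modulus alone improves the latter, but we have an exact criterion only in the semialgebraic case. Second, for regularity of order $\theta=1/q$, Proposition 4.1 shows that size $(q-1)/2$ or more can be required. We have not determined the best possible size in Theorem 3.4.
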